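# BRACKET: The smoothness threshold and error rates for estimating a pseudoinverse of a Hölder map

Claude

*Autonomous unpublished manuscript*

## Abstract

Designing a stimulus from data amounts to estimating a pseudoinverse of an unknown many-to-one map from $n$ stimulus parameters to $m\le n$ responses. We determine when this is possible, assuming only that the map lies in the unit ball of Hölder smoothness $s$ on a cube. The error is the squared distance to the nearest true solution, integrated over the attainable responses.

For $m\ge2$, uniformly consistent estimation is possible if and only if $s\ge1+(n-m)/2$. Above this threshold, a forward error $\epsilon$ causes an optimal worst-case inverse error of exact order $\epsilon^{\min\{1,\,2-(n-m+2)/s\}}$. At the threshold, if $n>m$, the exact order is $(\log 1/\epsilon)^{-(n-m+2)}$. For $m=1$ it is $\epsilon$, whatever the smoothness. In these cases we also obtain the minimax rates in the sample size, up to constants for noiseless chosen stimuli, and up to logarithmic factors for uniformly random stimuli with or without Gaussian noise. The lower bounds allow active sampling. The upper bounds come from BRACKET, a rule for choosing among the roots of a fitted forward map.

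## 1 Introduction

In neuromodulation, one chooses the parameters of a stimulus so that a group of neurons responds in a prescribed way. The forward mapping from parameters to responses must be learned from costly experiments. It is usually many-to-one, so the object to be learned is a *pseudoinverse*, which assigns one valid stimulus to each attainable response.

Goswami and Grover (2022) proposed PATHFINDER for this task. Their idea is that the learner should choose the part of the parameter space on which to invert. For Lipschitz forward mappings, they bound the squared parameter error of an idealized, infinite-data version of the method. They also observe that numerical inversion can greatly magnify small forward errors, and they propose active sampling for future study.

This leaves three questions. Can a pseudoinverse be learned from finitely many samples without assuming that the forward mapping is well conditioned? How much magnification of the error is unavoidable? Does the freedom to choose a branch improve the rate?

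We answer these questions for Hölder balls, with error measured in parameter space and responses weighted by volume. With one response, magnification can always be avoided. With two or more, uniform learning is possible exactly when the smoothness is at least $1+(n-m)/2$. Magnification disappears exactly when the smoothness is at least twice that number.

For example, Goswami and Grover's neuron study has 50 parameters and two responses. In these dimensions, no method is uniformly consistent below smoothness 25. At smoothness 25 the minimax error from $N$ samples has order $(\log N)^{-50}$. At smoothness 50, a forward error $\epsilon$ costs order $\epsilon$ if the branch is chosen well, and can cost order $\epsilon^{0.06}$ if it is chosen badly.

Sec. 2 sets up the problem and Sec. 3 reviews earlier work. Sec. 4 describes BRACKET, Sec. 5 states the results, and Sec. 6 discusses their limits. The supplement contains the proofs.

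## 2 Problem Statement and Notation

Let $\Theta=[0,1]^n$ be the set of stimuli and $g:\Theta\to\mathbb R^m$ the forward mapping, with $n\ge m\ge1$. Throughout,
$$d=n-m+2.$$
Distances between stimuli are Euclidean, and distances between responses use the maximum norm. For a set $R$ of responses, $R^\epsilon$ is its closed $\epsilon$-neighbourhood. The volume of a set $R$ is $|R|$.

For $s>0$, put $k=\lceil s\rceil-1$ and
$$|g|_s=\max\Big\{\max_{1\le j\le k}\sup_x|D^jg(x)|,\ \sup_{x\ne x'}\frac{|D^kg(x)-D^kg(x')|}{|x-x'|^{s-k}}\Big\}.$$
Let $\mathcal G_s=\{g:\|g\|_\infty\le1,\ |g|_s\le1\}$. Thus $\mathcal G_1$ is a Lipschitz ball. No condition is imposed on the rank of $Dg$.

The error of a Borel map $f:\mathbb R^m\to\Theta$ is
$$\mathcal E(f,g)=\int_{g(\Theta)}\operatorname{dist}\big(f(r),g^{-1}(r)\big)^2\,dr,\tag{1}$$
where $g^{-1}(r)$ is the set of all preimages. This is the squared $L^2$ distance from $f$ to the *nearest* pseudoinverse, so the learner may aim at whichever pseudoinverse is easiest.

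*Problem Statement*: We observe $r_i=g(\theta_i)+\sigma Z_i$ for $i=1,\dots,N$, where the $Z_i$ are independent standard Gaussian vectors and $\sigma\ge0$ is fixed. We seek an estimator $\widehat f$ that makes $\sup_{g\in\mathcal G_s}\mathbb E\,\mathcal E(\widehat f,g)$ small. It is *uniformly consistent* if this quantity tends to zero.

In *passive* sampling, the $\theta_i$ are independent and uniform on $\Theta$. In *active* sampling, each may depend on earlier observations and on auxiliary randomness.

Positive constants $c,C$ depend only on $n,m,s$, and also on $\sigma$ in statistical statements. Further dependence is indicated as in $C_\lambda$. We write $a\asymp b$ when $cb\le a\le Cb$.

## 3 Background and existing approaches

**Inverse design:** Naive inversion (NI) fits a forward model $\widehat g$ and solves $\widehat g(\theta)=r$. Conditional density methods, such as mixture density networks (Bishop 1994), model the distribution of $\theta$ given $r$. Ren, Padilla, and Malof (2020) compare such methods empirically. PATHFINDER fits a restricted domain and a regressor together. Its guarantee assumes that the desired pseudoinverse belongs to the regression family, and gives no sample size.

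**Statistical theory:** Nazin, Polyak, and Tsybakov (1989) obtain optimal rates for estimating a root from passive data. Okuno and Imaizumi (2021) obtain minimax rates, up to logarithms, for invertible bi-Lipschitz maps of the square. Neither setting involves choosing among degenerate branches.

**Sard-type theorems:** The image of the points where $Dg$ has rank at most $j<m$ is null when $s>1$ and $s\ge(n-j)/(m-j)$ (Sard 1942; Bates 1993; Moreira 2001). Taking $j=m-1$ gives the familiar condition $s\ge n-m+1$. Our threshold $d/2$ is the value for $j=m-2$.

The closest quantitative result is due to Yomdin (1983): the $\epsilon$-neighbourhood of the critical values has volume $O(\epsilon^{1-(n-m+1)/s})$. Discarding all these values gives neither our exponent nor, for $n>m$, our threshold. Quantitative decompositions of Lipschitz maps (Jones 1988; David and Schul 2020) are also related, but when $n>m$ their discarded part can have a large image.

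**Ideas we use:** Our lower bounds adapt the constructions of Whitney (1935) and Kaufman (1979); see also Bates (1992). Topological certificates for roots go back at least to Miranda (1940), and their robustness is studied by Edelsbrunner, Morozov, and Patel (2011) and Franek and Krčál (2015). Our upper bound uses the reparametrization method of Yomdin (1987) and Gromov (1987). It also uses a decomposition by the size of derivatives, in the manner of Fefferman and Phong (1978).

## 4 BRACKET

A root of $\widehat g(\theta)=r$ may disappear when $\widehat g$ is replaced by $g$. BRACKET chooses a root for which a nearby true root can be certified.

Let $G:X\to\mathbb R^m$ be continuous, with $X\subset\mathbb R^n$. An *$\epsilon$-bracket for $G$ at $r$* is a continuous map $\psi:[-1,1]^m\to X$ such that, for every coordinate $i$,
$$G_i(\psi(z))>r_i+\epsilon\ \text{ if }z_i=1,\qquad G_i(\psi(z))<r_i-\epsilon\ \text{ if }z_i=-1.$$
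The Poincaré–Miranda theorem says that a continuous map $[-1,1]^m\to\mathbb R^m$ has a zero if its $i$th coordinate is positive on $z_i=1$ and negative on $z_i=-1$, for every $i$. Hence every continuous map within $\epsilon$ of $G$ attains $r$ on the image of $\psi$.

Let $\Delta_G(r,\epsilon)$ be the infimum of the diameters of these images, truncated at 1. It equals 1 if there is no bracket. It is upper semicontinuous in $r$. For $S\subset X$, define
$$I(G,S,\epsilon)=\int_{G(S)^\epsilon}\Delta_G(r,\epsilon)\,dr.$$
The brackets here may lie anywhere in $X$.

**The rule.** The inputs are a model $\widehat g\in\mathcal G_s$ and a tolerance $\epsilon\in(0,1]$. For a desired response $r$:

1. If $\Delta_{\widehat g}(r,\epsilon)<1$, let $V$ be the image of an $\epsilon$-bracket of diameter less than $\Delta_{\widehat g}(r,\epsilon)+\epsilon$. Otherwise let $V=\Theta$.
2. Output a minimizer $f(r)$ of $|\widehat g(\theta)-r|$ over $\theta\in V$.

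To make $f$ Borel, take the first suitable bracket in a fixed dense sequence of continuous maps, and then the lexicographically first minimizer.

If $g$ is continuous and $\|g-\widehat g\|_\infty\le\epsilon$, then $V$ contains a true preimage of every target $r\in g(\Theta)$ for which it is chosen. Since $g(\Theta)\subset\widehat g(\Theta)^\epsilon$,
$$\mathcal E(f,g)\le C\big(I(\widehat g,\Theta,\epsilon)+\epsilon\big).\tag{2}$$
The rule also ensures $|g(f(r))-r|\le2\epsilon$ for every $r\in g(\Theta)$.

## 5 Results

Define $\omega(\epsilon)$ for $0<\epsilon\le1$ by Table 1. Put $\epsilon_N=N^{-s/n}$ if $\sigma=0$, and $\epsilon_N=N^{-s/(2s+n)}$ if $\sigma>0$.

| Regime | $\omega(\epsilon)$ | Order of $\omega(\epsilon_N)$, $\sigma=0$ | Order of $\omega(\epsilon_N)$, $\sigma>0$ |
|---|---|---|---|
| $m=1$, or $s\ge d$ | $\epsilon$ | $N^{-s/n}$ | $N^{-s/(2s+n)}$ |
| $m\ge2$, $d/2<s<d$ | $\epsilon^{2-d/s}$ | $N^{-(2s-d)/n}$ | $N^{-(2s-d)/(2s+n)}$ |
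| $m\ge2$, $s=d/2$ | $(\log(e/\epsilon))^{-d}$ | $(\log N)^{-d}$ | $(\log N)^{-d}$ |
| $m\ge2$, $s<d/2$ | $1$ | $1$ | $1$ |

Table 1: The four regimes, with $d=n-m+2$.

We call $n=m\ge2$, $s=1$ the *square Lipschitz case*. There we prove consistency and a lower bound, but no matching rate.

### Theoretical Result: Magnification of forward errors

The smallest error that can be guaranteed from an $\epsilon$-accurate model is
$$\mathcal A(\epsilon)=\sup_{\widehat g\in\mathcal G_s}\ \inf_f\ \sup_{g\in\mathcal G_s:\,\|g-\widehat g\|_\infty\le\epsilon}\mathcal E(f,g).$$

**Theorem 1.** *Let $n\ge m\ge1$, $s>0$ and $0<\epsilon\le1$. Then $\mathcal A(\epsilon)\ge c\,\omega(\epsilon)$. Outside the square Lipschitz case,*
$$\sup_{G\in\mathcal G_s}I(G,\Theta,\epsilon)\le C\omega(\epsilon).\tag{3}$$
*Hence $\mathcal A(\epsilon)\asymp\omega(\epsilon)$, and BRACKET attains this order. In the square Lipschitz case, the left side of (3) and $\mathcal A(\epsilon)$ tend to zero as $\epsilon\to0$.*

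*Proof.* Supp. Secs. 1–3 prove the statements about $I$, and (2) transfers them to $\mathcal A$. Supp. Sec. 4 proves the lower bound. ∎

### Theoretical Result: Sample complexity

**Theorem 2.** *Let $n\ge m\ge1$, $s>0$ and $N\ge3$.*

*(a) Every estimator, even with active sampling, has $\sup_{g\in\mathcal G_s}\mathbb E\,\mathcal E(\widehat f,g)\ge c\,\omega(\epsilon_N)$.*

*(b) Outside the square Lipschitz case, BRACKET with a suitable forward estimate has worst-case expected error at most $C\omega(\epsilon_{N/\log N})$ under passive sampling. If $\sigma=0$ and the stimuli are placed on a grid, the bound is $C\omega(\epsilon_N)$.*

*(c) Under either passive or active sampling, a uniformly consistent estimator exists if and only if $m=1$ or $s\ge1+(n-m)/2$.*

*Proof.* Part (a) is proved in Supp. Sec. 4.

For (b), fit a polynomial of degree $k$ by least squares on each cube of a grid of side $h$, where $Nh^n\ge C\log N$. The standard sup-norm analysis applies (cf. Stone 1982). Bernstein's inequality controls all the local Gram matrices, and a Gaussian union bound controls the noise. With probability at least $1-N^{-s}$, the forward error is at most
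$$C\Big(h^s+\sigma\sqrt{\log N/(Nh^n)}\Big).$$
Optimizing $h$ gives $C\epsilon_{N/\log N}$. For noiseless grid data, piecewise polynomial interpolation gives $C\epsilon_N$.

Replace the fit by its nearest element in a finite net of $\mathcal G_s$ of the same accuracy. This at most triples the error bound. Now apply (2) and (3). The failure event contributes at most $CN^{-s}$, which is absorbed.

Part (c) follows from (a) and (b). In the square Lipschitz case, use the same estimator and the last sentence of Theorem 1. ∎

In particular, for $n>m\ge2$, no method is uniformly consistent over Lipschitz maps, even with noiseless active sampling. At the threshold with $n>m\ge2$, the order $(\log N)^{-d}$ is exact in all the sampling models above.

### Theoretical Result: The choice of branch

**Theorem 3.** *Let $n-m\ge2$ and $s>n-m+1$. For each $\epsilon\in(0,1]$ there are $g,\widehat g\in\mathcal G_s$ with the same range and $\|g-\widehat g\|_\infty\le\epsilon$, and a Borel map $f$ with $\widehat g(f(r))=r$ on that range, such that*
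$$\mathcal E(f,g)\ge c\,\epsilon^{1-(n-m-1)/s}.$$

*Proof.* See Supp. Sec. 5. ∎

These assumptions force $s>3$, so the exponent is strictly smaller than $\min\{1,2-d/s\}$. An exact solution of the NI problem can therefore be polynomially worse than BRACKET applied to the same model.

## 6 Discussion and Limitations

**Why the threshold is $d/2$:** Suppose $Dg$ has rank $m-1$ at a point. Then $m-1$ responses can serve as local coordinates, and the intermediate value theorem handles the last one. Such critical points do little harm. If two ranks are lost, the last two responses can run along a finely branching tree. A small perturbation can then create patches of attainable responses at its leaves, and the learner cannot tell which part of $\Theta$ produces a given patch.

**Parameter error and response error:** Our lower bounds concern distance to a true solution, the kind of error in PATHFINDER's training loss and theorem. It measures how far later fine-tuning must move a stimulus to hit the target exactly. A small response error is easier to achieve, since BRACKET has response error at most $2\epsilon$ in every regime.

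**Limitations of our study:** We weight responses by volume, whereas Goswami and Grover weight them by their sampling distribution. Our upper bounds also cover any target distribution with bounded density. The constants depend on the dimensions and may be very large. BRACKET needs $s$ and a bound on the forward error, and we give no efficient implementation. We do not prove that PATHFINDER attains these rates, and Theorem 3 concerns a worst-case choice of model and root. A logarithmic gap remains in the polynomial regimes for passive or noisy data. The rate in the square Lipschitz case is not determined here.

## References

- Bates, S. M. 1992. On the image size of singular maps. I. *Proc. Amer. Math. Soc.* 114.
- Bates, S. M. 1993. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117.
- Binyamini, G.; and Novikov, D. 2021. The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.* 7.
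- Bishop, C. M. 1994. Mixture density networks. Technical report, Aston University.
- David, G. C.; and Schul, R. 2020. Quantitative decompositions of Lipschitz mappings into metric spaces. arXiv:2002.10318.
- Edelsbrunner, H.; Morozov, D.; and Patel, A. 2011. Quantifying transversality by measuring the robustness of intersections. *Found. Comput. Math.* 11.
- Fefferman, C.; and Phong, D. H. 1978. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75.
- Franek, P.; and Krčál, M. 2015. Robust satisfiability of systems of equations. *J. ACM* 62.
- Goswami, C.; and Grover, P. 2022. PATHFINDER: Designing stimuli for neuromodulation through data-driven inverse estimation of non-linear functions. arXiv:2211.10823.
- Gromov, M. 1987. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146.
- Jones, P. W. 1988. Lipschitz and bi-Lipschitz functions. *Rev. Mat. Iberoamericana* 4.
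- Kaufman, R. 1979. A singular map of a cube onto a square. *J. Differential Geom.* 14.
- Miranda, C. 1940. Un'osservazione su un teorema di Brouwer. *Boll. Un. Mat. Ital.* (2) 3.
- Moreira, C. G. 2001. Hausdorff measures and the Morse–Sard theorem. *Publ. Mat.* 45.
- Nazin, A. V.; Polyak, B. T.; and Tsybakov, A. B. 1989. Passive stochastic approximation. *Autom. Remote Control* 50.
- Okuno, A.; and Imaizumi, M. 2021. Minimax analysis for inverse risk in nonparametric planer invertible regression. arXiv:2112.00213.
- Ren, S.; Padilla, W.; and Malof, J. 2020. Benchmarking deep inverse models over time, and the neural-adjoint method. arXiv:2009.12919.
- Sard, A. 1942. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.* 48.
- Stone, C. J. 1982. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.
- Whitney, H. 1935. A function not constant on a connected set of critical points. *Duke Math. J.* 1.
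- Yomdin, Y. 1983. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.
- Yomdin, Y. 1987. Volume growth and entropy. *Israel J. Math.* 57.

# Supplementary Material

## Supp. Sec. 1: Three reductions

Keep $s$ and $n-m$ fixed. Let $W_m(\epsilon)$ be the supremum of $I(G,\Theta,\epsilon)$ over $G:\Theta\to\mathbb R^m$ with $|G|_s\le1$. Thus $W_{m-1}$ concerns maps $[0,1]^{n-1}\to\mathbb R^{m-1}$.

The quantity $I$ is nondecreasing in $\epsilon$, and monotone and finitely subadditive in $S$. Since ranges have bounded diameter, we have the *trivial bound* $I(G,\Theta,\epsilon)\le C(1+\epsilon)^m$ whenever $|G|_s\le1$.

Suppose $\phi$ is a $\Lambda$-Lipschitz map from the domain of $H$ into that of $G$, and $G\circ\phi=r_0+aH$ with $a>0$. Composing brackets with $\phi$ gives
$$I(G,\phi(S),\epsilon)\le\max\{1,\Lambda\}\,a^m\,I(H,S,\epsilon/a).\tag{4}$$

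For $s>1$, this removes boundary effects. The map $\phi(x)=(\sin^2(\pi x_i/2))_{i\le n}$ sends both $\mathbb R^n$ and $\Theta$ onto $\Theta$. Composition with it increases $|\cdot|_s$ by at most a constant factor. Hence
$$W_m(\epsilon)\le C\sup\{I(G,\Theta,\epsilon):\ G:\mathbb R^n\to\mathbb R^m,\ |G|_s\le1\}.\tag{5}$$

**Lemma 1 (one response).** *For every continuous $G:\Theta\to\mathbb R$ and $\epsilon>0$, we have $I(G,\Theta,\epsilon)\le C\epsilon$.*

*Proof.* Traverse the segment from a minimizer to a maximizer at unit speed. Let $t(v)$ be the first time that $G$ equals $v$. This function is increasing and takes values in $[0,\sqrt n]$.

For $\min G+2\epsilon\le r\le\max G-2\epsilon$, the subsegment between $t(r-2\epsilon)$ and $t(r+2\epsilon)$ is a bracket. The integral of its length over these $r$ telescopes to at most $4\epsilon\sqrt n$. The remaining $r\in G(\Theta)^\epsilon$ have measure at most $6\epsilon$. ∎

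**Lemma 2 (removing one response).** *Let $s>1$, $m\ge2$, $\lambda>0$ and $0<\epsilon\le1$. Suppose $|G|_s\le1$ on $[-1,2]^n$, and let $S=\{x\in\Theta:|DG(x)|\ge\lambda\}$. Then*
$$I(G,S,\epsilon)\le C_\lambda\big(\epsilon+W_{m-1}(C_\lambda\epsilon)\big).$$

*Proof.* Fix $x_0\in S$. After permuting coordinates, $|\partial_1G_1(x_0)|\ge c\lambda$. Apply the inverse function theorem to $x\mapsto(G_1(x),x_2,\dots,x_n)$. Its constants are uniform because $DG$ has a fixed modulus of continuity.

We obtain a local inverse $\Phi$ on a cube $[y_0-2a,y_0+2a]\times Z$ centred at the image of $x_0$, with $a=a(\lambda)>0$ and $|\Phi|_s\le C_\lambda$. The patch $P=\Phi([y_0-a,y_0+a]\times Z)$ contains a ball of radius $c_\lambda$ about $x_0$. So $C_\lambda$ such patches cover $S$, and it suffices to treat one. By the trivial bound we may assume $\epsilon\le a/3$.

Write $G(\Phi(y,z))=(y,U(y,z))$. Here $|U|_s\le C_\lambda$, so $U$ is $L$-Lipschitz with $L\le C_\lambda$. Put $\epsilon'=(1+2L)\epsilon$. If $(y,v)\in G(P)^\epsilon$, then $|y-y_0|\le a+\epsilon$ and $v\in U(y,Z)^{\epsilon'}$.

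If $\psi$ is an $\epsilon'$-bracket for $U(y,\cdot)$ at $v$, then
$$(w_1,w')\mapsto\Phi\big(y+2\epsilon w_1,\psi(w')\big)$$
is an $\epsilon$-bracket for $G$ at $(y,v)$. Therefore
$$\Delta_G((y,v),\epsilon)\le C_\lambda\big(\epsilon+\Delta_{U(y,\cdot)}(v,\epsilon')\big).$$
Integrate over $v$, rescale $Z$ using (4), and integrate over $y$. ∎

The next step uses the **Yomdin–Gromov lemma** (Yomdin 1987; Gromov 1987; see Binyamini and Novikov 2021 for a complete proof). Let $A\subset[0,1]^{n'}$ be a semialgebraic set of dimension at most $n$, and let $\ell\ge1$ be an integer. Then $A$ is covered by the images of finitely many $C^\ell$ maps $(0,1)^n\to A$ whose partial derivatives up to order $\ell$ are bounded by 1. Their number is bounded in terms of $n,n',\ell$ and the number and degrees of the defining polynomials. It does not depend on the coefficients. If $A$ is compact, the maps extend continuously to maps $[0,1]^n\to A$.

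**Lemma 3 (rescaling where the derivative is small).** *Let $s>1$, and suppose $|G|_s\le1$ on a cube $Q$ of side $\tau\le1$. Let $S=\{x\in Q:|DG(x)|\le\tau^{s-1}\}$. Then*
$$I(G,S,\epsilon)\le C\tau^{sm}W_m(\epsilon/\tau^s),$$
*with $C$ independent of $\tau$.*

*Proof.* Write $Q=x_0+\tau\Theta$ and $H(x)=\tau^{-s}G(x_0+\tau x)$. By Taylor's theorem, $H=p+e$, where $p$ is a polynomial of degree at most $k$ and $|e|_s\le C$. The rescaled set $S$ lies in $\Sigma=\{x\in\Theta:|Dp(x)|\le C\}$.

Apply the Yomdin–Gromov lemma to $\Sigma$. The composition of $p$ with each resulting map is $C$-Lipschitz. So $p(\Sigma)$ is covered by at most $C$ unit cubes $r_i+[0,1]^m$.

Apply the lemma again, with $\ell=k+1$, to each graph
$$\{(x,p(x)-r_i):x\in\Theta,\ p(x)-r_i\in[0,1]^m\}.$$
We obtain at most $C$ maps $\phi:\Theta\to\Theta$ whose images cover $\Sigma$. Both $\phi$ and $p\circ\phi$ have derivatives of orders $1,\dots,k+1$ bounded by $C$. The chain rule gives $|e\circ\phi|_s\le C$, and hence $|H\circ\phi|_s\le C$. Now use (4) and monotonicity in $\epsilon$. ∎

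## Supp. Sec. 2: The upper bound in Theorem 1

Lemma 1 settles $m=1$, and the trivial bound settles $m\ge2$, $s<d/2$. The square Lipschitz case is treated at the end of this section. In all other cases $s\ge d/2$ and $s>1$. Put $\gamma=\min\{1,2-d/s\}$.

We prove $W_m\le C\omega$ by induction on $m\ge2$. Fix $\epsilon_0\in(0,1)$ and let
$$A=\sup_{\epsilon_0\le\epsilon\le1}W_m(\epsilon)/\omega(\epsilon)<\infty.$$
It suffices to show that $A\le C+A/2$ with $C$ independent of $\epsilon_0$. Below, $\epsilon\in[\epsilon_0,1]$, and by (5) we take $G$ to be defined on $\mathbb R^n$.

### Two responses

Here $n=d$, and $2s-s\gamma\ge n$.

**Step 1: decomposition.** Define
$$\rho(x)=\max_{1\le j\le k}|D^jG(x)|^{1/(s-j)}\le1.$$
Taylor's theorem, applied to each derivative, gives
$$\rho(x')\le C\big(\rho(x)+|x-x'|\big).\tag{6}$$
Call a closed dyadic subcube of $\Theta$ of side $t$ *flat* if $\rho\le t$ somewhere on it. The cube $\Theta$ is flat, and the parent of a flat cube is flat.

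Fix a dyadic $h\le1$. Let $F$ be the union of the flat cubes of side $h$. Let $\mathcal Q$ be the family of non-flat cubes of side at least $h$ whose parents are flat. Then $F$ and $\mathcal Q$ cover $\Theta$. The cubes of $\mathcal Q$ have disjoint interiors, so their sides satisfy
$$\sum_{Q\in\mathcal Q}t_Q^n\le1.\tag{7}$$
If $F$ is nonempty, (6) also gives
$$|DG(x)|\le C\big(\operatorname{dist}(x,F)+h\big)^{s-1}.\tag{8}$$

**Step 2: a non-flat cube has few nearly critical subcubes.** For $Q=x_Q+t_Q\Theta\in\mathcal Q$, put
$$H_Q(x)=\frac{G(x_Q+t_Qx)-G(x_Q)}{C_1t_Q^s}.$$
The parent of $Q$ is flat, so (6) lets us fix $C_1\ge1$ with $|H_Q|_s\le1$ on $[-1,2]^n$. Since $Q$ is not flat,
$$\max_{1\le j\le k}|D^jH_Q(x)|\ge1/C_1\quad\text{for all }x\in\Theta.$$
Let $\mathcal H$ be the set of all maps on $[-1,2]^n$ that vanish at 0 and satisfy these two bounds. It is compact in $C^k$.

A $C^1$ function has zero gradient almost everywhere on its zero set. Applying this repeatedly, all derivatives of orders $1,\dots,k$ of $H\in\mathcal H$ vanish almost everywhere on $\{DH=0\}$. Hence $\{x\in\Theta:DH(x)=0\}$ is null. By compactness,
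$$\sup_{H\in\mathcal H}|\{x\in\Theta:|DH(x)|\le\lambda\}|\longrightarrow0\quad\text{as }\lambda\to0.$$
Indeed, a limit of counterexamples would have $DH=0$ on a set of positive volume.

The derivatives $DH$ are equicontinuous. So for each $\delta>0$ there is a dyadic $\tau=\tau(\delta)<1$ such that, for every $H\in\mathcal H$, at most $\delta\tau^{-n}$ dyadic subcubes of $\Theta$ of side $\tau$ meet $\{|DH|\le\tau^{s-1}\}$.

Apply Lemma 3 in those subcubes, and Lemmas 2 and 1 where $|DH|\ge\tau^{s-1}$. For $\epsilon'\le1$ this gives
$$I(H,\Theta,\epsilon')\le C_\delta\epsilon'+C\delta\,\tau^{2s-n}W_2(\epsilon'/\tau^s).$$
If $\epsilon'>\tau^s$, the trivial bound lets us omit the last term. Using (4), whenever $\epsilon\le h^s$,
$$I(G,\Theta,\epsilon)\le|G(F)^\epsilon|+\sum_{Q\in\mathcal Q}\Big[C_\delta t_Q^s\epsilon+C\delta A\,\tau^{2s-n}t_Q^{2s}\,\omega\Big(\frac{\epsilon}{(\tau t_Q)^s}\Big)\Big].\tag{9}$$
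The $\omega$ term is omitted when its argument exceeds 1. The constant multiplying $\delta A$ does not depend on $\delta$.

**Step 3: above the threshold.** Suppose $2s>n$. Let $h$ be the smallest dyadic number at least $\epsilon^{1/s}$. By (8), each cube of $F$ has an image of diameter at most $C\epsilon$. So
$$|G(F)^\epsilon|\le Ch^{-n}\epsilon^2\le C\epsilon^\gamma.$$
For $h\le t\le1$,
$$t^s\epsilon=t^{2s}(\epsilon/t^s)\le t^{2s}(\epsilon/t^s)^\gamma\le t^n\epsilon^\gamma.$$
Since $2s-s\gamma\ge n$, the last term in (9) is at most $C\delta At_Q^n\epsilon^\gamma$. By (5) and (7), $A\le C_\delta+C\delta A$. Choose $\delta$ with $C\delta\le1/2$.

**Step 4: at the threshold.** Suppose $2s=n>2$. By the trivial bound we may assume $\epsilon\le\tau^{4s}$. Let $h$ be the smallest dyadic number at least $\epsilon^{1/(2s)}$.

For $h\le t\le1$ we have $t^s\epsilon\le t^n\sqrt\epsilon$ and
$$\omega\big(\epsilon/(\tau t)^s\big)\le\omega(\epsilon^{1/4})\le4^n\omega(\epsilon).$$
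Lemma 4 below and (8) give $|G(F)^\epsilon|\le C\omega(\epsilon)$. Thus (9) again yields $A\le C_\delta+C\delta A$, and we choose $\delta$ as before.

### More than two responses

Let $m\ge3$. Divide $\Theta$ into dyadic cubes of side $\tau$. Lemmas 2 and 3 give
$$W_m(\epsilon)\le C_\tau\big(\epsilon+W_{m-1}(C_\tau\epsilon)\big)+C\tau^{sm-n}W_m(\epsilon/\tau^s).$$
By induction and the trivial bound, the first term is at most $C_\tau\omega(\epsilon)$. We may assume $\epsilon\le\tau^s$. Then
$$\omega(\epsilon/\tau^s)\le\tau^{-s\gamma}\big(1+s\log(1/\tau)\big)^d\omega(\epsilon).$$
Moreover,
$$sm-n-s\gamma\ge sm-n-2s+d=(m-2)(s-1)>0.$$
A sufficiently small fixed $\tau$ therefore gives $A\le C+A/2$. This proves (3).

### The square Lipschitz case

Fix $G\in\mathcal G_1$. By Rademacher's theorem and the area formula, almost every $r\in G(\Theta)$ has an interior preimage $x$ at which $DG(x)$ exists and is invertible. For small $a$, the map $z\mapsto x+aDG(x)^{-1}z$ is an $(a/2)$-bracket at $r$. So $\Delta_G(r,\epsilon)\to0$. Since $G(\Theta)$ is compact, dominated convergence gives $I(G,\Theta,\epsilon)\to0$.

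If $\|G'-G\|_\infty\le\epsilon$, then $I(G',\Theta,\epsilon)\le I(G,\Theta,2\epsilon)$. Compactness of $\mathcal G_1$ and monotonicity in $\epsilon$ now make the convergence uniform. ∎

## Supp. Sec. 3: The flat set at the threshold

**Lemma 4.** *Let $n=2s>2$ and $0<h\le1/2$. Suppose a $C^1$ map $G:\mathbb R^n\to\mathbb R^2$ and a nonempty set $F\subset\Theta$ satisfy (8). Then $|G(F)^{h^s}|\le C(\log1/h)^{-n}$.*

*Proof.* Write $E_u$ for the open $u$-neighbourhood of $E$ in $\mathbb R^n$.

**Claim.** There is a constant $C_2$ with the following property. Let $E\subset F$, $K\ge1$ and $u_0\le1$, and suppose $u_1:=u_02^{-C_2K^{1/n}}\ge h$. Then some $E'\subset E$ satisfies
$$|G(E\setminus E')^{h^s}|\le C|E_{u_0}|/K,\qquad |E'_{u_1}|\le|E_{u_0}|/4.\tag{10}$$

Let $\nu(R)=|E_{u_0}\cap G^{-1}(R)|$. Define $E'$ as the set of $x\in E$ such that
$$\nu\big(B(G(x),a)\big)\le Ka^2\quad\text{for every }a\ge h^s.$$
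Each point of $G(E\setminus E')$ is the centre of a ball violating this inequality. These balls have bounded radii, all at least $h^s$. The Vitali covering lemma gives the first bound in (10).

For the second bound, assume $E'\ne\emptyset$. Put $\ell(x)=\operatorname{dist}(x,E')+h$, so that $|DG|\le C\ell^{s-1}$. Define
$$w_u(x)=(\ell(x)/u)^{s-1}\,\mathbf 1[\ell(x)\le3u].$$
Let $C_3\ge1$ be a large constant. Consider $h\le u\le u_0/(4C_3K^{1/n})$, and put $t=C_3K^{1/n}u$.

Take $x\in E'_u$, and choose $x_0\in E'$ with $|x-x_0|<u$. Then $|G(x)-G(x_0)|\le Cu^s$. By the definition of $E'$,
$$|\{x'\in E_{u_0}:|G(x')-G(x)|\le u^s\}|\le CKu^{2s}=CKu^n.$$
The ball $B(x,t)$ lies in $E_{u_0}$. If $C_3$ is large enough, at least half of its points $x'$ therefore satisfy $|G(x')-G(x)|>u^s$.

For each such $x'$, the integral of $w_u$ along the segment $[x,x']$ is at least $cu$:

- If $\ell\le3u$ throughout the segment, this follows by integrating $|DG|\le Cu^{s-1}w_u$.
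- Otherwise, $\ell$ starts below $2u$ and exceeds $3u$. It is 1-Lipschitz, so it lies in $[2u,3u]$ on a length at least $u$. There $w_u\ge1$.

Average over $x'=x+z$ and integrate over $x\in E'_u$. Translation invariance gives
$$cK^{-1/n}|E'_u|\le\frac1{|B(0,t)|}\int_{B(0,t)}\int_0^1\int_{E'_u}w_u(x+vz)\,dx\,dv\,dz\le\int_{\mathbb R^n}w_u.$$

Sum this over the admissible values $u=2^ju_1$, $j\ge0$. For large $C_2$ there are at least $C_2K^{1/n}/2$ of them. Since $s>1$, a geometric series gives $\sum_uw_u\le C\mathbf 1_{E_{u_0}}$. Hence $cC_2|E'_{u_1}|\le C|E_{u_0}|$. Taking $C_2$ large proves the claim.

Now start with $E=F$ and $u_0=1$, and apply the claim successively with $K=2^J,2^{J-1},\dots,1$. The exponents $C_2K^{1/n}$ sum to at most $C2^{J/n}$. For small $h$, we can therefore choose $2^J\asymp(\log1/h)^n$ while keeping every radius at least $h$. For other $h$ the lemma is trivial.

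The discarded sets contribute area at most
$$C\sum_{i=0}^J4^{-i}2^{i-J}\le C2^{-J}.$$
The remaining set $E$ has $|E_u|\le C4^{-J}$ for some $u\ge h$. Cover it by $C|E_u|/u^n$ balls of radius $u$ centred in $E$. By (8), each has an image of diameter at most $Cu^s$. As $2s=n$, we get $|G(E)^{h^s}|\le C|E_u|\le C4^{-J}$. ∎

## Supp. Sec. 4: The lower bounds

We first build a map with many plateaus at separated values. We then hide small bumps on the plateaus.

**Lemma 5 (staircase).** *Fix integers $D\ge p\ge1$ and put $b=2^p$ and $s_0=D/p$. For an integer $T\ge1$, define*
$$\eta=\begin{cases}b^{-sT},&s>s_0,\\ b^{-sT}T^{-s},&s=s_0,\\ b^{-s_0T},&s<s_0.\end{cases}$$
*There is a smooth map $u:[0,1]^D\to\mathbb R^p$, vanishing near the boundary, with the following properties, whose constants do not depend on $T$:*

1. *$\|u\|_\infty+|u|_s\le C$.*
2. *Its range lies in a finite union of segments.*
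3. *It is constant on each of $b^{DT}$ disjoint congruent cubes of side $\asymp b^{-T}$, called plateaus. Its values on them are distinct points of $\eta\mathbb Z^p$.*

*Proof.* In the three cases, respectively, put
$$a_j=\frac1{4(T-j+1)^2},\qquad a_j=\frac1{2T},\qquad a_j=\frac1{4j^2}.$$
Then $\sum_{j=1}^Ta_j\le1/2$.

Start with $[0,1]^D$ at level 0. Divide each level-$(j-1)$ cube into $b^D$ equal cells. Shrink each cell about its centre by the factor $1-a_j$ to obtain a level-$j$ cube. Its side lies between $b^{-j}/2$ and $b^{-j}$.

Label the children $Q$ of each parent bijectively by $v_Q\in\{0,\dots,2^D-1\}^p$. Choose a smooth cutoff $0\le\chi_Q\le1$ that equals 1 on $Q$ and is supported in the interior of its cell, with $i$th derivatives of size $O((b^j/a_j)^i)$. Define
$$u=\sum_{j=1}^Tu_j,\qquad u_j=\eta\,2^{D(T-j)}\sum_{Q\text{ of level }j}v_Q\chi_Q.$$
Uniqueness of expansions in base $2^D$ gives property 3 for the level-$T$ cubes. At any point, at most one cutoff lies strictly between 0 and 1. This gives property 2.

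The cutoffs of a given level have disjoint supports, and $2^D=b^{s_0}$. So
$$\|u_j\|_\infty+|u_j|_s\le C\eta\,b^{s_0(T-j)}(b^j/a_j)^s.$$
For $s>s_0$ this is at most $Cb^{-(s-s_0)(T-j)}(T-j+1)^{2s}$. For $s<s_0$ it is at most $Cb^{-(s_0-s)j}j^{2s}$. Both have bounded sums over $j$.

For $s=s_0\ge1$, each $|u_j|_s$ is at most $C$, and $\sum_j\|u_j\|_\infty\le C\eta b^{s_0T}\le C$. At any point, at most one $u_j$ has a nonzero derivative of positive order. Thus the derivatives of $u$ of orders $1,\dots,\max\{1,k\}$ are bounded, which settles $s=1$. For $s>1$, a difference $D^ku(x)-D^ku(x')$ involves at most two levels. This gives the Hölder bound. ∎

The next lemma is a version of Assouad's argument that allows active sampling.

**Lemma 6 (hidden bumps).** *Let $S_{ij}\subset\Theta$, for $1\le i\le q$ and $1\le j\le M$, be disjoint open cubes. Let $\beta_{ij}$ vanish outside $S_{ij}$ and satisfy $\|\beta_{ij}\|_\infty\le\eta$. Put $\beta_{i0}=0$, and suppose*
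$$g_\xi=g_0+\sum_i\beta_{i\xi_i}\in\mathcal G_s\quad\text{for all }\xi\in\{0,\dots,M\}^q.$$
*Let $R_1,\dots,R_q$ be disjoint response sets of equal volume and total volume $V$. Assume:*

*(i) If $\xi_i\ne0$, then $\emptyset\ne g_\xi^{-1}(r)\subset S_{i\xi_i}$ for almost every $r\in R_i$.*

*(ii) For each $i$, every point of $\Theta$ is at distance at least $1/8$ from at least half of the $S_{ij}$.*

*If $0\le N\le c\,qM\max\{1,\sigma^2/\eta^2\}$, then every active estimator has expected error at least $V/512$ for some $g_\xi$.*

*Proof.* Draw the $\xi_i$ independently. Each is 0 with probability $1/2$ and is otherwise uniform on $\{1,\dots,M\}$. Let $P_{ij}$ be the law of the data and auxiliary randomness given $\xi_i=j$.

Let $N_{ij}$ count the queries in $S_{ij}$, and put $n_{ij}=\mathbb E[N_{ij}\mid\xi_i=0]$. Since $n_{ij}\le2\mathbb EN_{ij}$, the average of the $n_{ij}$ is at most $2N/(qM)$.

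Runs with $\xi_i=0$ and $\xi_i=j$ can be coupled to agree until the first query in $S_{ij}$. So their total variation distance is at most $n_{ij}$. If $\sigma>0$, convexity and the chain rule also give
$$\mathrm{KL}(P_{i0}\,\|\,P_{ij})\le m\,n_{ij}\eta^2/(2\sigma^2).$$
Use the first bound, or the second with Pinsker's and Jensen's inequalities. For small $c$, the average total variation distance is at most $1/4$.

For $r\in R_i$, consider the event $\operatorname{dist}(\widehat f(r),S_{ij})\ge1/8$. By (ii), its $P_{i0}$-probability averages to at least $1/2$ over $j$. Hence its $P_{ij}$-probability averages to at least $1/4$ over $i$, $j$ and $r\in R_i$. By (i), the Bayes risk is at least $\frac12\cdot\frac14\cdot\frac1{64}V$. ∎

We apply Lemma 6 to two families. Both have uniformly bounded Hölder norms. Multiplication by a fixed small constant puts them in $\mathcal G_s$, and we suppress this factor. Let $\chi$ denote a smooth $[0,1]$-valued cutoff supported in an open unit cube and equal to 1 on its concentric half-size cube. In dimension zero, $\chi=1$.

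**First family, for any $m\ge1$.** Write $x=(y,z)$ with $y\in[0,1]^{m-1}$, and put $g_0(y,z)=(y,0)$. Fix a dyadic $h\le1/8$. Divide the $y$-space and $z$-space into open grid cubes $Y_i$ and $Z_j$ of side $h$.

Let $S_{ij}=Y_i\times Z_j$. The bump $\beta_{ij}$ adds $h^s\chi$, rescaled to $S_{ij}$, to the last response. Let $R_i$ be the product of the half-size cube of $Y_i$ with $(0,h^s)$. Conditions (i) and (ii) hold, and
$$qM=h^{-n},\qquad\eta=h^s,\qquad V\asymp h^s.$$

**Second family, for $m\ge2$.** Write $x=(y,z)$ with $y\in[0,1]^{m-2}$ and $z\in[0,1]^d$. Take the staircase with $D=d$ and $p=2$. Put rescaled copies in $[0,1/3]^d$ and $[2/3,1]^d$, and extend by zero to get $\widetilde u$. Let $h\asymp4^{-T}$ be the side of its plateaus. Each plateau value of $u$ now occurs on one plateau in each copy.

Put $g_0(y,z)=(y,\widetilde u(z))$. Choose $\asymp h^{-(m-2)}$ disjoint open cubes $Y$ of side $h$ in the $y$-space. An index $i$ is a pair $(Y,v)$, where $v$ is a plateau value. The cubes $S_{i1},S_{i2}$ are the products of $Y$ with the interiors of its two plateaus. They are at least $1/3$ apart, which gives (ii).

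Since $d\ge2$, there is a smooth, compactly supported $\zeta:(0,1)^d\to[-1/3,1/3]^2$ whose range contains $[-1/4,1/4]^2$. Let $\beta_{ij}$ add $\eta\chi(y)\zeta(z)$, rescaled to $S_{ij}$, to the last two responses. The Hölder norms stay bounded because $\eta\le Ch^s$ and the supports are disjoint.

Let $R_i$ be the product of the half-size cube of $Y$ with $v+\eta[-1/4,1/4]^2$. It is attained whenever $\xi_i\ne0$. The range of $g_0$ is null by property 2 of Lemma 5, so almost every $r\in R_i$ can be attained only where a bump is nonzero. Its first $m-2$ coordinates identify $Y$. The $\eta$-separation of the plateau values identifies $v$. This proves (i).

Here $qM\asymp h^{-n}$, and
$$V\asymp h^{-d}\eta^2\asymp\begin{cases}h^{2s-d},&s>d/2,\\ (\log1/h)^{-d},&s=d/2,\\ 1,&s<d/2.\end{cases}$$

**Conclusion.** In every regime of Table 1, one of the two families satisfies
$$qM\asymp h^{-n},\qquad\eta\le Ch^s,\qquad V\ge c\,\omega(h^s),$$
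and $h$ can be prescribed up to a constant factor.

For Theorem 1, take $h^s$ to be a small constant multiple of $\epsilon$, so that every $g_\xi$ is within $\epsilon$ of $\widehat g=g_0$. Apply Lemma 6 with $N=0$.

For Theorem 2(a), take $h^s$ to be a small constant multiple of $\epsilon_N$. Then $N\le c\,h^{-n}\max\{1,\sigma^2h^{-2s}\}$, and Lemma 6 applies. ∎

## Supp. Sec. 5: Proof of Theorem 3

Take the staircase $u$ with $p=1$ and $D=n-m+1<s$. Its plateaus have side $h$, and $\eta\asymp h^s$. Choose $T$ so that $\eta\asymp\epsilon$ and $\eta\le\epsilon$. Put $g(y,z)=(y,u(z))$ with $y\in[0,1]^{m-1}$.

On every plateau except the highest, add to $u$ a nonnegative smooth bump of height $\eta/2$, supported in the half-size cube. Call the result $\widehat u$, and put $\widehat g(y,z)=(y,\widehat u(z))$. The minimum and maximum of $u$ are unchanged, so $g$ and $\widehat g$ have the same range. After multiplication by a fixed constant, which we again suppress, both lie in $\mathcal G_s$.

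Let $v$ be the value of a modified plateau, and let $r=(y,v+t)$ with $0<t<\eta/2$. Choose $f(r)$ to be the lexicographically first root of $\widehat g=r$ whose $z$-coordinate lies in the half-size cube of that plateau. For all other attainable responses, choose the lexicographically first root in $\Theta$.

The true function $u$ equals $v$ on the whole plateau. So every true preimage of $(y,v+t)$ is at distance at least $h/4$ from $f(r)$. These responses have total volume $\asymp h^{-D}\eta$. Therefore
$$\mathcal E(f,g)\ge c\,h^{2-D}\eta\asymp\epsilon^{1-(n-m-1)/s}.\qquad∎$$
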